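# Detecting Machine-Generated Texts from Pooled Populations: The Minimax Trade-off between Training Length and Test Length

Claude

*Autonomous unpublished manuscript*

## Abstract

Machine-generated texts (MGTs) come from many language models, and detectors are often trained on a corpus that pools them without source labels. Zhang et al. (2024) observed that such pooling degrades tests based on maximum mean discrepancy (MMD), and asked for a theory. In this paper, we determine what multiple populations cost *any* detector. Suppose there are $h$ human and $q\ge h$ machine populations, separated by $\varepsilon$ in Hellinger distance, and each training passage has $\ell$ sentences. If $\ell<\max\{2,2h-1\}$, no test length suffices in the worst case. Otherwise, the optimal number of test sentences is $q^{1/(2\lfloor \ell/2\rfloor)}/\varepsilon^2$, up to one factor of $\log q$. This bound is independent of the size of the sentence space and needs no further assumption on the sentence distributions. For $\ell\in\{2,3\}$ the rate is exactly $\sqrt q/\varepsilon^2$, and an MMD test attains it. With one human population, passages of length $\log q$ are as useful as source labels, although identifying the sources can require length $2q-1$. The detector uses a kernel on tuples of sentences whose second moment is controlled simultaneously under every population compatible with the corpus.

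## 1 Introduction

A detector of machine-generated texts (MGTs) learns from a human corpus and a machine corpus, and then judges a new paragraph. The machine corpus mixes different models and decoding settings, whereas the new paragraph has a single source. The detector must therefore work against each component of a mixture while seeing only the mixture.

Zhang et al. (2024) identified this *multi-population* problem for deep-kernel MMD tests (Gretton et al., 2012; Liu et al., 2020). They found that variance rises and power falls as the number $q$ of machine populations grows. Their remedy, MMD-MP, removes the machine–machine term from the training objective. They left open both a theoretical account and the treatment of dependence within a paragraph. Behind these lies a more basic question: how much of the loss is due to the training objective, and how much is unavoidable?

In this paper, we show that the answer depends on the number $\ell$ of training sentences known to share a source. With $h\le q$ human populations, the minimax number of test sentences is

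$$
m^\star=\infty\quad\text{if }\ell<\max\{2,2h-1\},\qquad\quad
m^\star=\widetilde\Theta\!\left(\frac{q^{1/(2\lfloor \ell/2\rfloor)}}{\varepsilon^{2}}\right)\quad\text{otherwise},
$$

where $\widetilde\Theta$ hides universal constants and at most one factor of $\log q$.

Existing tools do not give this rate. Recovering the machine populations can require $\ell\ge 2q-1$ (Rabani et al., 2014; Vandermeulen & Scott, 2019). Diakonikolas & Kane (2020) instead cover all parameters compatible with $2r$ moments. Scanning such a cover gives the exponent $1/r$, twice the true one, and their cover is Euclidean rather than Hellinger. Our contributions are as follows.

1) We construct a kernel on $r$-tuples of sentences whose signal-to-noise ratio is bounded below under every population compatible with the corpus. Likelihood ratios may be unbounded (Proposition 1).

2) We prove a general testing theorem. If the $r$-th tensor powers of a family of alternatives span $q$ dimensions, then $O(q^{1/2r}(r+\log q)/\varepsilon^2)$ samples suffice to test against the whole family (Theorem 1).

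3) We prove lower bounds for all detectors, which establish the trade-off above (Theorem 2). The bounds match up to constants when $\ell\le3$, when $\ell\ge\ln q$, and for each fixed $\ell$ when likelihood ratios are bounded.

## 2 Preliminaries and Motivations

### 2.1 Preliminaries

**Notation.** Sentences lie in a finite set $\mathcal X$, which may be arbitrarily large. We identify measures with vectors and write $\langle f,\nu\rangle=\sum_x f(x)\nu(x)$. For a set $I$ of coordinates, $\nu^{\otimes I}$ is the product measure on $\mathcal X^I$, with $\nu^{\otimes\emptyset}=1$. We write $q^{1/2r}$ for $q^{1/(2r)}$. The letters $c,C$ denote positive universal constants. The squared Hellinger distance is
$$H^2(P,Q)=\sum_x\big(\sqrt{P(x)}-\sqrt{Q(x)}\big)^2 .$$
When a human distribution $P$ is fixed, we put
$$g_Q=Q-P,\qquad \mu_Q=Q+P .$$

**Maximum mean discrepancy.** Let $K(x,y)=\phi(x)^\top\phi(y)$ be a kernel. Given independent $x_i\sim P$ and $y_i\sim Q$ for $i\le n$, let $\xi_i=\phi(y_i)-\phi(x_i)$, with mean $\theta$ and covariance $\Sigma$. The unbiased estimator
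$$\widehat{\mathrm{MMD}}{}_u^2=\frac1{n(n-1)}\sum_{i\ne j}\xi_i^\top\xi_j$$
has mean $\|\theta\|^2=\langle K,g_Q^{\otimes2}\rangle$ and variance

$$
\frac{4\,\theta^\top\Sigma\theta}{n}+\frac{2\|\Sigma\|_F^2}{n(n-1)} .\tag{1}
$$

### 2.2 Two Problems Caused by Multiple Populations

**Cancellation.** The populations $P+g$ and $P-g$ pool to exactly $P$. Single sentences then carry no information about $g$, whatever objective is optimized. Two sentences from the same source do carry information, since their law is $P\otimes P+g\otimes g$.

**High variance.** The covariance $\Sigma$ in (1) depends on the unknown population $Q$. It can be very large when $Q$ favors sentences that humans rarely write. A useful kernel must control it for every $Q$ that the corpus leaves possible.

### 2.3 What a Pooled Corpus Reveals

Passages of $2r$ sentences have law $\sum_j w_jQ_j^{\otimes 2r}$. Read as a matrix indexed by $\mathcal X^r\times\mathcal X^r$, this is $\sum_jw_jQ_j^{\otimes r}(Q_j^{\otimes r})^\top$. When all $w_j>0$, its column space is

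$$
V=\operatorname{span}\{Q_1^{\otimes r},\dots,Q_q^{\otimes r}\},\qquad \dim V\le q. \tag{2}
$$

Thus the corpus determines $V$ even when it does not determine the $Q_j$. We will test against all distributions $Q$ with $Q^{\otimes r}\in V$, which may form a continuum.

## 3 Proposed Methods

### 3.1 Problem Definition

**Problem Definition.** *An instance consists of human populations $P_1,\dots,P_h$ and machine populations $Q_1,\dots,Q_q$ on $\mathcal X$, with positive mixing weights $(u_i)$ and $(w_j)$, such that $H^2(P_i,Q_j)\ge\varepsilon^2$ for all $i,j$. Repetitions are allowed, so $h$ and $q$ are upper bounds. A detector knows $h,q,\varepsilon$ and the two corpus laws*
$$\sum_iu_iP_i^{\otimes\ell}\qquad\text{and}\qquad\sum_jw_jQ_j^{\otimes\ell}.$$
*It receives $m$ independent sentences from one population and outputs, possibly at random, "human" or "machine". It succeeds if its error probability is at most $1/4$ under each of the $h+q$ populations.*

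*Let $m^\star(h,q,\ell,\varepsilon)$ be the least $m$ such that, for every finite $\mathcal X$, some detector succeeds on all instances.*

Knowing the corpus laws corresponds to having unlimited training data. Section 4 treats finite corpora. Sentences in a passage are dependent through their hidden source. By symmetry, we assume $h\le q$.

### 3.2 A Multi-Population Kernel

Fix a distribution $P$, an integer $r\ge1$, a number $0<\varepsilon\le1$, and a subspace $V\subseteq\mathbb R^{\mathcal X^r}$ with $\dim V\le q$. For $B\in[1,\infty]$, let
$$\mathcal S=\{\text{distributions }Q:\ Q^{\otimes r}\in V,\ \ H^2(P,Q)\ge\varepsilon^2,\ \ Q\le BP\},$$
where $B=\infty$ means that the last condition is dropped. We assume $\mathcal S\neq\emptyset$ and put $t=2r$ and $\tau=\varepsilon^2$.

Define two linear maps on measures on $\mathcal X$:
$$\mathcal C\rho=\rho-\rho(\mathcal X)P,\qquad \mathcal N\rho=\rho(\mathcal X)P+\tau\rho .$$
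The space $U=\mathcal C^{\otimes r}V$ has dimension $d\le q$ and contains $g_Q^{\otimes r}$ for all $Q\in\mathcal S$. For a distribution $R$ on $\mathcal X^r$ with marginals $R_I$, let

$$
\omega_R=\mathcal N^{\otimes r}R=\sum_{I\subseteq[r]}\tau^{|I|}\,R_I\otimes P^{\otimes I^c}.\tag{3}
$$

Let $\upsilon$ be the uniform distribution on $\mathcal X^r$.

> **Algorithm 1: Training the kernel**
>
> 1. Take a basis $f_1,\dots,f_d$ of $U$. Among distributions $R\ge\upsilon/2$, choose one minimizing $\ln\det\big[\sum_xf_a(x)f_b(x)/\omega_R(x)\big]_{a,b}$. Put $\omega=\omega_R$.
> 2. Take a basis $e_1,\dots,e_d$ of $U$ that is orthonormal for the inner product $(f,f')\mapsto\sum_xf(x)f'(x)/\omega(x)$.
> 3. Output $K(x,y)=\sum_a\dfrac{e_a(x)e_a(y)}{\omega(x)\omega(y)}$ for $x,y\in\mathcal X^r$.

The minimum exists because the feasible set is compact and $\omega_R\ge\tau^r\upsilon/2>0$. We also view $K$ as a function on $\mathcal X^t$.

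**Proposition 1 (Uniform second-moment control).** *For every $Q\in\mathcal S$, the signal $A_Q=\langle K,g_Q^{\otimes t}\rangle$ satisfies*
$$A_Q\ge(\varepsilon^2/2)^r,\qquad \langle K^2,\mu_Q^{\otimes t}\rangle\le 2q\,(6/\varepsilon^2)^{t}A_Q^2 .$$

For $r=1$, this is enough to analyze the ordinary MMD test.

**Corollary 1 (Test power of MMD).** *Let $r=1$ and $n\ge2500\sqrt q/\varepsilon^2$. The test that rejects $P$ when $\widehat{\mathrm{MMD}}{}_u^2\ge16\sqrt q/n$ has error at most $1/16$ under $P$ and under every $Q\in\mathcal S$.*

### 3.3 Testing with the Kernel

For $r\ge2$, the mean $A_Q$ may come from sentences too rare to appear in the test paragraph. The $U$-statistic of $K$ can then fail. We therefore allow each argument of $K$ either to be evaluated on data or to be averaged in $L^2$ over a candidate population.

Let
$$\Lambda=\min\{q^2,(1+B)^t\},\qquad p=6+\frac{\ln\Lambda}{t},\qquad n=\left\lceil \frac{3000\,p\,q^{1/t}}{\varepsilon^2}\right\rceil .$$
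A *pattern* $\pi$ consists of a set $J\subseteq[t]$ and a strictly increasing map $b:J\to[6t]$. We write $I=[t]\setminus J$. There are at most $2^{7t}$ patterns.

> **Algorithm 2: Testing a paragraph of $m=6tn$ sentences**
>
> 1. Split the paragraph into $6t$ blocks $(y_{b,i})_{i\le n}$, and draw independent references $x_{b,i}\sim P$. Put
> $$D_b=\sum_i(\delta_{y_{b,i}}-\delta_{x_{b,i}}),\qquad N_b=\sum_i(\delta_{y_{b,i}}+\delta_{x_{b,i}}).$$
> 2. For each pattern $\pi$ and each $z\in\mathcal X^I$, fix the coordinates in $I$ at $z$ and put
> $$T_\pi(z)=\Big\langle K(z,\cdot),\bigotimes_{j\in J}D_{b(j)}\Big\rangle,\qquad W_\pi(z)=\Big\langle K(z,\cdot)^2,\bigotimes_{j\in J}N_{b(j)}\Big\rangle .$$
> 3. With the convention $0/0=0$, reject $P$ if
> $$Z:=\max_\pi\ \sup_{Q\in\mathcal S}\ \frac{\langle T_\pi^2,\mu_Q^{\otimes I}\rangle}{\langle W_\pi,\mu_Q^{\otimes I}\rangle}\ \ge\ (4ep)^t .$$

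The ratio is well defined because $W_\pi(z)=0$ implies $T_\pi(z)=0$.

**Theorem 1 (Testing a family of low tensor dimension).** *Algorithm 2 uses*
$$m\le C\,\frac{q^{1/2r}\,(r+\ln\Lambda)}{\varepsilon^2}$$
*sentences. Its error is at most $1/8$ under $P$, and at most $16^{-2r}$ under every $Q\in\mathcal S$.*

### 3.4 The Minimax Test Length for MGT Detection

**Theorem 2 (The price of multiple populations).** *Let $1\le h\le q$, $q\ge2$, $\ell\geq 1$, $0<\varepsilon\le1/2$ and $r=\lfloor\ell/2\rfloor$. If $\ell<\max\{2,2h-1\}$, then $m^\star=\infty$. Otherwise,*

$$
c\,\frac{q^{1/2r}+\ln q}{\varepsilon^2}\ \le\ m^\star(h,q,\ell,\varepsilon)\ \le\ C\,\frac{q^{1/2r}\ln q}{\varepsilon^2},\tag{4}
$$

*and the following refinements hold.*

*(a) If $\ell\in\{2,3\}$, then $m^\star\le C\sqrt q/\varepsilon^2$.*

*(b) Restrict to instances with $Q_j\le BP_i$ for all $i,j$, where $B\ge2$ is known. Then the lower bound in (4) still holds, and $m^\star\le Cr\,q^{1/2r}(\ln B)/\varepsilon^2$.*

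All proofs are in Appendix A.

## 4 Consequences

**One human population.** For $h=1$, the setting of Zhang et al. (2024), Theorem 2 gives the following rates.

| Training passage length | Optimal test length |
|---|---|
| $\ell=1$ | no bound independent of $\lvert\mathcal X\rvert$, even for $q=2$ |
| $\ell=2,3$ | $\Theta(\sqrt q/\varepsilon^2)$, attained by MMD |
| $\ell=2r,\ 2r+1$ | $q^{1/2r}/\varepsilon^2$, up to a factor $O(\ln q)$ |
| $\ell\ge\max\{2,\ln q\}$ | $\Theta(\ln q/\varepsilon^2)$ |

The last rate cannot be improved even if all populations are known (Appendix A.4). An objective that treats the training sentences as one unstructured sample, as MMD-MP does, corresponds to the first row. Such an objective can help on real data, but it cannot have a worst-case guarantee independent of $|\mathcal X|$. Recording which sentences share a passage gives such a guarantee.

**Asymmetry between the two corpora.** The threshold $2h-1$ involves only the side with fewer populations. Our detector identifies that side and keeps only the subspace $V$ from the other. This parallels the emphasis that MMD-MP places on the human side.

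**Unknown generators.** The guarantee covers every $Q$ that is $\varepsilon$-far from the human populations and has $Q^{\otimes r}\in V$, whether or not it occurs in the corpus. For $r=1$, this includes every such mixture of the training generators.

**Finite corpora.** A detector trained on samples is a randomized function of the corpus laws. The lower bounds therefore apply to it, with errors averaged over training. The upper bounds carry over as well.

**Corollary 2.** *Fix $\mathcal X$ and the parameters of Theorem 2, with $\ell\ge\max\{2,2h-1\}$. Suppose all mixing weights are at least $\alpha>0$, and let $\delta>0$. Each upper bound in Theorem 2 is attained by a detector trained on a finite number of passages, the same number for all instances, which succeeds with probability at least $1-\delta$ over training.*

## 5 Conclusion

We determined, up to one logarithmic factor, how much text is needed to detect MGTs after training on pooled populations. Training length and test length trade off through the exponent $1/(2\lfloor\ell/2\rfloor)$. MMD is optimal among all detectors trained on pairs or triples of sentences, and longer passages give polynomially shorter tests.

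# Appendix

## A Theoretical Analysis

We use three published results.

**(A) Hypercontractivity** (Bonami, 1970). If $T$ is a polynomial of degree at most $k$ in independent uniform signs and $p\ge1$, then $\mathbb E|T|^{2p}\le(2p-1)^{kp}(\mathbb ET^2)^p$.

**(B) Identifiability** (Vandermeulen & Scott, 2019). If two mixing measures with at most $h$ components each give the same law for groups of $\ell\ge2h-1$ samples, then they are equal.

**(C) Small sample spaces** (Alon et al., 1986). For $s,r\ge1$ and $k=2^s-1$, there is a multiset $\Omega\subseteq\{\pm1\}^k$ of size $2(k+1)^r$ with the following property. For a uniform element of $\Omega$, any set of at most $2r+1$ coordinates consists of independent uniform signs.

### A.1 Proof of Proposition 1

Fix $Q\in\mathcal S$ and write $g=g_Q$, $\mu=\mu_Q$ and $A=A_Q$. Let $R$ and $\omega$ be as in Algorithm 1, and let $\kappa(x)=K(x,x)$. Orthonormality and $g^{\otimes r}\in U$ give

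$$
A=\sum_x\frac{g^{\otimes r}(x)^2}{\omega(x)},\qquad \sum_yK(x,y)^2\omega(y)=\kappa(x),\qquad\langle\kappa,\omega\rangle=d.\tag{5}
$$

**Lemma 1.** *For every $I\subseteq[r]$ and $z_I\in\mathcal X^I$,*
$$\langle\kappa(z_I,\cdot),P^{\otimes I^c}\rangle\le2q\,\tau^{-|I|}.$$

*Proof.* A change of basis shifts the objective of Algorithm 1 by a constant, so we may use the basis $e_1,\dots,e_d$. Extend $z_I$ to some $z\in\mathcal X^r$. The distribution $R'=(\delta_z+\upsilon)/2$ is feasible. At $R$ the Gram matrix is the identity, so the derivative of the objective in the direction $R'-R$ is
$$-\sum_a\sum_x\frac{e_a(x)^2}{\omega(x)^2}\big(\omega_{R'}(x)-\omega(x)\big)=d-\langle\kappa,\omega_{R'}\rangle .$$
This is nonnegative because $R$ is a minimizer. By (3), $\omega_{R'}\ge\frac12\tau^{|I|}\delta_{z_I}\otimes P^{\otimes I^c}$. The claim follows since $\kappa\ge0$ and $d\le q$. ∎

For $I\subseteq[r]$, define
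$$\omega_I=\mathcal N^{\otimes I}R_I,\qquad a_I=\sum_{x_I}\frac{g^{\otimes I}(x_I)^2}{\omega_I(x_I)} .$$
Each $\omega_I$ is strictly positive, $a_\emptyset=1$, and $a_{[r]}=A$. Keeping only the terms of (3) indexed by subsets of $I$ gives

$$
\omega\ge\omega_I\otimes P^{\otimes I^c}.\tag{6}
$$

**Lemma 2.** *For every $I\subseteq[r]$, we have $A\ge(\tau/2)^{r-|I|}a_I$.*

*Proof.* Put $u=g/\mu\in[-1,1]$, with $u=0$ where $\mu=0$. Let $\Delta=\langle u,g\rangle=\langle u^2,\mu\rangle$. Since $(\sqrt P+\sqrt Q)^2\ge\mu$, we have $\Delta\ge H^2(P,Q)\ge\tau$. For any strictly positive distribution $\rho$ on $\mathcal X$, Cauchy–Schwarz gives

$$
\sum_x\frac{g(x)^2}{P(x)+\tau\rho(x)}\ge\frac{\Delta^2}{\langle u^2,P+\tau\rho\rangle}\ge\frac{\Delta^2}{\Delta+\tau}\ge\frac\tau2 .\tag{7}
$$

Let $i\notin I$. In forming $\omega_{I\cup\{i\}}$, apply $\mathcal N$ to coordinate $i$ last. This shows that, for each $x_I$,
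$$\omega_{I\cup\{i\}}(x_I,\cdot)=\omega_I(x_I)\,(P+\tau\rho)$$
for some strictly positive distribution $\rho$ depending on $x_I$. By (7), $a_{I\cup\{i\}}\ge(\tau/2)a_I$. Adding the missing coordinates one at a time proves the lemma. ∎

*Proof of Proposition 1.* Lemma 2 with $I=\emptyset$ gives $A\ge(\tau/2)^r$.

Let $G=\mu^{\otimes r}$. We have
$$2G(x)G(y)\le G(x)^2\frac{\omega(y)}{\omega(x)}+G(y)^2\frac{\omega(x)}{\omega(y)} .$$
Together with (5), this gives $\langle K^2,\mu^{\otimes t}\rangle\le\sum_x\kappa(x)G(x)^2/\omega(x)$.

Since $\mu=2P+g$, we have $\mu^2\le8P^2+2g^2$ pointwise. Expand the product over coordinates, and then apply (6), Lemma 1 and Lemma 2 in turn:

$$
\begin{aligned}
\langle K^2,\mu^{\otimes t}\rangle
&\le\sum_{I\subseteq[r]}2^{|I|}8^{r-|I|}\sum_x\kappa(x)\,\frac{g^{\otimes I}(x_I)^2\,P^{\otimes I^c}(x_{I^c})^2}{\omega(x)}\\
&\le\sum_I2^{|I|}8^{r-|I|}\sum_{x_I}\frac{g^{\otimes I}(x_I)^2}{\omega_I(x_I)}\,\langle\kappa(x_I,\cdot),P^{\otimes I^c}\rangle\\
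&\le2q\sum_I2^{|I|}8^{r-|I|}\,\tau^{-|I|}a_I\\
&\le2q\,\tau^{-r}A\sum_I2^{|I|}16^{r-|I|}\ =\ 2q\,(18/\tau)^rA .
\end{aligned}
$$

Finally, $A\le(2/\tau)^rA^2$, so the last expression is at most $2q(6/\tau)^{2r}A^2$. ∎

### A.2 Proof of Corollary 1

Write $K(x,y)=\phi(x)^\top\phi(y)$ with $\phi=(e_a/\omega)_a$, and let $s^2=\langle K^2,\mu_Q^{\otimes2}\rangle$. We have
$$0\preceq\Sigma\preceq\sum_x\mu_Q(x)\phi(x)\phi(x)^\top,$$
and the matrix on the right has Frobenius norm $s$. So the variance (1) is at most $4\|\theta\|^2s/n+4s^2/n^2$.

If $Q=P$, then $\theta=0$. Also $s^2\le4\langle K^2,\omega^{\otimes 2}\rangle\le4q$, since $P\le\omega$. Chebyshev's inequality bounds the rejection probability by $16q/(256q)=1/16$.

If $Q\in\mathcal S$, then $\|\theta\|^2=A_Q\ge\varepsilon^2/2$, so the threshold is below $A_Q/2$. Proposition 1 gives
$$\gamma:=\frac{s}{nA_Q}\le\frac{9\sqrt q}{n\varepsilon^2}\le0.0036 .$$
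Chebyshev's inequality bounds the acceptance probability by $16(\gamma+\gamma^2)<1/16$. ∎

### A.3 Proof of Theorem 1

The bound on $m=6tn$ follows from $tp=6t+\ln\Lambda$. We first bound the cost of the supremum over $\mathcal S$, and then the two error probabilities.

**Lemma 3.** *Let $I\subseteq[t]$ and $W:\mathcal X^I\to[0,\infty)$. For each $Q\in\mathcal S$ with $\langle W,\mu_Q^{\otimes I}\rangle>0$, let*
$$\rho_Q=\frac{W\mu_Q^{\otimes I}}{\langle W,\mu_Q^{\otimes I}\rangle},$$
*and let $\rho_Q=0$ otherwise. Then $\sum_z\sup_{Q\in\mathcal S}\rho_Q(z)\le\Lambda$.*

*Proof.* We may assume that some $\rho_Q$ is nonzero. Since $\mu_Q=Q+Q(\mathcal X)P$, the measure $\mu_Q^{\otimes I}$ is a fixed linear image of $Q^{\otimes t}\in V\otimes V$. Hence the nonzero $\rho_Q$ are probability vectors spanning a space of dimension $k\le q^2$.

In their closure, choose $\rho_1,\dots,\rho_k$ with maximal absolute determinant in this space. By Cramer's rule, each $\rho_Q$ is a linear combination of these vectors with coefficients in $[-1,1]$. Thus $\rho_Q\le\rho_1+\dots+\rho_k$, and the right side has total mass $k\le q^2$.

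If $B<\infty$, then $P\le\mu_Q\le(1+B)P$. This gives $\rho_Q\le(1+B)^t\,WP^{\otimes I}/\langle W,P^{\otimes I}\rangle$, and the right side has total mass $(1+B)^t$. ∎

**Lemma 4.** *If the paragraph comes from $P$, then $\Pr(Z\ge(4ep)^t)\le1/8$.*

*Proof.* Condition on all the unordered pairs $\{x_{b,i},y_{b,i}\}$. Every $N_b$, and hence every $W_\pi$, is then fixed. The orders within the pairs act as independent uniform signs on the summands of the $D_b$.

Fix $\pi$ and $z$. Different coordinates in $J$ use different blocks, so $T_\pi(z)$ is a multilinear polynomial of degree $|J|$ in these signs. It has one monomial for each choice of one pair from each block used. The coefficient of that monomial is a signed sum of $2^{|J|}$ values of $K$, and $W_\pi(z)$ is the sum of the squares of all these values. Cauchy–Schwarz gives $\mathbb E\,T_\pi(z)^2\le2^{|J|}W_\pi(z)$. By (A),
$$\mathbb E\big(T_\pi(z)^2/W_\pi(z)\big)^p\le(4p)^{tp}.$$

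Define $\rho_Q$ as in Lemma 3 with $W=W_\pi$. It does not depend on the signs. The ratio in the definition of $Z$ equals $\langle T_\pi^2/W_\pi,\rho_Q\rangle$. By Jensen's inequality, its $p$-th power is at most
$$\sum_z\Big(\sup_{Q'\in\mathcal S}\rho_{Q'}(z)\Big)\big(T_\pi(z)^2/W_\pi(z)\big)^p .$$
This bound does not depend on $Q$. Taking expectations, applying Lemma 3 and summing over patterns gives
$$\mathbb EZ^p\le2^{7t}\Lambda(4p)^{tp}.$$
By Markov's inequality, the rejection probability is at most $2^{7t}\Lambda e^{-tp}=(128e^{-6})^t$. This is below $1/8$ because $t\ge2$. ∎

**Lemma 5.** *If the paragraph comes from $Q\in\mathcal S$, then $\Pr(Z<(4ep)^t)\le16^{-t}$.*

*Proof.* Write $g=g_Q$, $\mu=\mu_Q$ and $\beta=(\varepsilon^2/6)^t/(2q)$. We construct a good pattern one coordinate at a time, revealing the blocks in order.

After $j$ steps, the set $[j]$ has been split into $I_j$ and $J_j$, and a revealed block $b(i)$ has been assigned to each $i\in J_j$. For $z\in\mathcal X^{I_j}$, define

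$$
\begin{aligned}
F_j(z)&=\Big\langle K(z,\cdot),\ \bigotimes_{i\in J_j}D_{b(i)}\otimes g^{\otimes(t-j)}\Big\rangle,\qquad S_j=\langle F_j^2,\mu^{\otimes I_j}\rangle,\\
M_j&=\Big\langle K^2,\ \mu^{\otimes I_j}\otimes\bigotimes_{i\in J_j}N_{b(i)}\otimes\mu^{\otimes(t-j)}\Big\rangle .
\end{aligned}
$$

Each factor acts on its own coordinate, and the last $t-j$ factors act on coordinates $j+1,\dots,t$. We maintain the invariant

$$
S_j>0\qquad\text{and}\qquad S_j\ge\beta\,(n/32)^jM_j .\tag{8}
$$

For $j=0$, this is Proposition 1.

Suppose (8) holds for some $j<t$. For $x\in\mathcal X$, let $a(x)\in L^2(\mu^{\otimes I_j})$ be obtained from $F_j$ by replacing the factor $g$ in coordinate $j+1$ with $\delta_x$. Let $v(x)\ge0$ be obtained from $M_j$ by replacing the factor $\mu$ in that coordinate with $\delta_x$. Both depend only on revealed blocks, and
$$S_j=\|\langle a,g\rangle\|^2,\qquad M_j=\langle v,\mu\rangle .$$

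*Case 1: $\langle\|a\|^2,\mu\rangle\ge nS_j/32$.* Put $j+1$ into $I_{j+1}$. Then $S_{j+1}=\langle\|a\|^2,\mu\rangle$ and $M_{j+1}=M_j$. So (8) is preserved, and no block is used.

*Case 2: $\langle\|a\|^2,\mu\rangle<nS_j/32$.* Reveal the next block $b$. Conditionally on the past,
$$\mathbb E\,\|\langle a,D_b\rangle-n\langle a,g\rangle\|^2\le n\langle\|a\|^2,\mu\rangle<\frac{n^2S_j}{32},\qquad\mathbb E\langle v,N_b\rangle=nM_j .$$
By Markov's inequality, each of the two events
$$\|\langle a,D_b\rangle\|^2\ge n^2S_j/4,\qquad\langle v,N_b\rangle\le8nM_j$$
fails with conditional probability at most $1/8$. Call the block *good* if both hold.

If the block is good, put $j+1$ into $J_{j+1}$ and set $b(j+1)=b$. Then $S_{j+1}\ge n^2S_j/4$ and $M_{j+1}\le8nM_j$, which preserves (8). Otherwise, discard the block and try the next one.

The construction stops early only if all $6t$ blocks are revealed and fewer than $t$ are good. Each revealed block is bad with conditional probability at most $1/4$. Hence an early stop has probability at most $\binom{6t}{5t}4^{-5t}\le16^{-t}$.

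Otherwise we obtain a pattern $\pi$ with $S_t=\langle T_\pi^2,\mu^{\otimes I}\rangle>0$ and $M_t=\langle W_\pi,\mu^{\otimes I}\rangle$. In particular $M_t>0$. By (8),
$$Z\ge\frac{S_t}{M_t}\ge\frac1{2q}\Big(\frac{n\varepsilon^2}{192}\Big)^t\ge(4ep)^t,$$
where the last step uses $2^{1/t}\le\sqrt2$ and $3000>768e\sqrt2$. ∎

Lemmas 4 and 5 prove Theorem 1. ∎

### A.4 Proof of Theorem 2

**Upper bounds.** Suppose $\ell\ge\max\{2,2h-1\}$. By (B), the human corpus law determines the human populations. For any $1\le r'\le r$, marginalize the machine corpus law to $2r'$ sentences and take its column space $V$, as in (2).

For each $P_i$, run Algorithms 1 and 2 on the paragraph with $P=P_i$ and order $r'$. The corresponding set $\mathcal S$ contains every $Q_j$. Output "machine" if and only if all these tests reject. By Theorem 1, the error is at most $1/8$ under each $P_i$. Under each $Q_j$ it is at most $h\,16^{-2r'}$, which is below $1/8$ whenever $h\le e^{r'}$.

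For (4), take $B=\infty$ and $r'=\min\{r,\lceil\ln q\rceil\}$. Since $h\le r+1$ and $h\le q$, we have $h\le e^{r'}$. Moreover,
$$q^{1/2r'}\le\sqrt e\,q^{1/2r},\qquad r'+\ln\Lambda\le C\ln q .$$
This proves the upper bound in (4).

For (b), take $r'=r$ and use $\ln\Lambda\le2r\ln(1+B)$. For (a), we have $h\le2$, and we use Corollary 1 in place of Theorem 1. In every case all errors are at most $1/8$.

**Lower bound $q^{1/2r}/\varepsilon^2$.** Let $\mathcal X=[k]\times\{\pm1\}$, and let the only human population $P$ be uniform. For $\sigma\in\{\pm1\}^k$, define
$$Q_\sigma(i,\zeta)=\frac{1+2\varepsilon\zeta\sigma_i}{2k}.$$
Then $Q_\sigma\le2P$ and $H^2(P,Q_\sigma)=2-\sqrt{1+2\varepsilon}-\sqrt{1-2\varepsilon}\ge\varepsilon^2$.

Suppose one test has error at most $1/4$ under $P$ and under every $Q_\sigma$ in the support of some prior. Then $P^{\otimes m}$ and $\mathbb E\,Q_\sigma^{\otimes m}$ have total variation distance at least $1/2$. Hence $\chi^2(\mathbb E\,Q_\sigma^{\otimes m}\,\|\,P^{\otimes m})\ge1$. For independent draws $\sigma,\sigma'$ from the prior, this reads

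$$
\mathbb E\Big(1+\frac{4\varepsilon^2\sigma^\top\sigma'}{k}\Big)^m\ge2 .\tag{9}
$$

Let $s\ge0$ be the largest integer with $2\cdot2^{sr}\le q$. If $s\ge1$, take $k=2^s-1$ and $\Omega$ from (C). If $s=0$, take $k=1$ and $\Omega=\{\pm1\}$. In both cases $|\Omega|\le q$. Maximality of $s$ gives $k\ge2^{s-1}\ge q^{1/r}/8$.

For each $\sigma$, consider the instance with equally weighted machine populations $Q_{\sigma\odot o}$ for $o\in\Omega$, where $\odot$ is the coordinatewise product. Each entry of $Q_{\sigma\odot o}^{\otimes\ell}$ depends on at most $\ell\le2r+1$ coordinates of $\sigma\odot o$. These are independent uniform signs, whatever $\sigma$ is. So all these instances have the same corpus laws, and the detector uses the same test on all of them.

Every sign vector indexes a population in one of these instances. Thus (9) holds for the uniform prior. Using $0\le 1+x\le e^x$ for $x\geq-1$, and $\cosh x\le e^{x^2/2}$, we get
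$$2\le\cosh(4\varepsilon^2m/k)^k\le\exp(8\varepsilon^4m^2/k).$$
Therefore $m\ge c\sqrt k/\varepsilon^2$, which is the required bound.

**Lower bound $\ln q/\varepsilon^2$.** Let $k\ge q$ be a power of two. Take the machine populations $Q_\sigma$ indexed by $q$ distinct rows of a $k\times k$ Hadamard matrix. For the uniform prior on these rows, (9) becomes
$$1-\frac1q+\frac{(1+4\varepsilon^2)^m}{q}\ge2 .$$
Hence $m\ge\ln q/(4\varepsilon^2)$. This argument uses a single instance, so it applies even when the populations are known.

**Impossibility for $\ell=1$.** Repeat the first lower bound with $\Omega=\{\mathbf 1,-\mathbf 1\}$. This needs only two machine populations for any $k$. So $m^\star\ge c\sqrt k/\varepsilon^2$ for every $k$.

**Impossibility for $h\ge2$ and $\ell\le2h-2$.** Let $\mathcal X=\{0,1\}$, and identify each population with its Bernoulli parameter. Choose $x_1<\dots<x_{2h-1}$ in $[0,0.01]$, and let $x_{2h}=1/2$.

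The divided-difference weights $\lambda_i=\prod_{j\ne i}(x_i-x_j)^{-1}$ alternate in sign. They satisfy $\sum_i\lambda_if(x_i)=0$ for every polynomial $f$ of degree at most $2h-2$. Normalizing $|\lambda_i|$ over even and over odd indices therefore gives two $h$-point distributions $\nu_{\rm even}$ and $\nu_{\rm odd}$ with equal moments up to order $2h-2$. Their reflections $\bar\nu_{\rm even}$ and $\bar\nu_{\rm odd}$ under $x\mapsto1-x$ also have equal moments up to this order.

Consider the two instances
$$(\text{human},\text{machine})=(\nu_{\rm even},\bar\nu_{\rm odd})\qquad\text{and}\qquad(\nu_{\rm odd},\bar\nu_{\rm even}).$$
They have the same corpus laws. In each, every human–machine pair has $H^2\ge2-1.1\sqrt2>1/4\ge\varepsilon^2$. The population with parameter $1/2$ is human in the first instance and machine in the second. No test can succeed on both. ∎

**Remark.** The last construction gives the ambiguous population a small weight. For $\varepsilon\le1/(2h-1)$, impossibility also holds with all weights at least $1/(2h-1)$. Take $j$ uniform modulo $2h-1$, and use the parameters
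$$\cos^2\frac{\pi j}{2h-1}\qquad\text{and}\qquad\cos^2\frac{\pi(j+1/2)}{2h-1}.$$
Each side has $h$ distinct values. Their moments up to order $2h-2$ agree, by summation over roots of unity. Their Hellinger separation is at least $2\sin\frac{\pi}{8h-4}\ge\frac1{2h-1}$. Exchanging the two sides leaves the corpus laws unchanged.

### A.5 Proof of Corollary 2

The instances with weights at least $\alpha$ form a compact set. The pair of corpus laws depends continuously on the instance, as do the errors of any fixed test.

For each attainable pair $L$ of corpus laws, Appendix A.4 gives a test $\psi_L$ with errors at most $1/8$ on all instances with corpus laws $L$. The instances on which $\psi_L$ has some error at least $1/4$ form a compact set, and none of them has corpus laws $L$. Hence there is $\eta_L>0$ such that $\psi_L$ succeeds whenever the true corpus laws are within $\ell_1$ distance $3\eta_L$ of $L$.

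Cover the attainable pairs by finitely many balls with centers $L_k$ and radii $\eta_{L_k}$, and let $\eta$ be the smallest radius. Since $\mathcal X$ is finite, a fixed number of passages makes the empirical pair $\widehat L$ lie within $\eta$ of the truth with probability at least $1-\delta$, uniformly over instances.

On this event some $k$ satisfies $\|\widehat L-L_k\|_1\le2\eta_{L_k}$. For any such $k$, the truth is within $3\eta_{L_k}$ of $L_k$, so $\psi_{L_k}$ succeeds. ∎

## B Related Work

### B.1 MGT Detection

The multi-population problem studied here comes from Zhang et al. (2024), who build on the deep kernels of Liu et al. (2020). Chakraborty et al. (2024) bound the test length for one known human distribution and one known machine distribution. Garland (2026) discusses limits caused by diversity among human writers. Likelihood-free testing (Gerber & Polyanskiy, 2024; Kumar et al., 2026) trades the *number* of training samples against test length, with one population on each side. Our trade-off concerns the *length* of training passages and persists with unlimited data.

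### B.2 Mixtures from Grouped Samples

The identifiability threshold $2q-1$ appears in Rabani et al. (2014) and Vandermeulen & Scott (2019). It drops under linear independence assumptions (Vandermeulen & Saitenmacher, 2022). Our impossibility proof for $\ell\le2h-2$ adapts the moment-matching examples of this literature.

The closest work is Diakonikolas & Kane (2020), from which we take the idea that $2r$ moments confine the components to a set with few independent polynomials of degree $r$. They build Euclidean covers of this set whose logarithmic size is $r^2q^{1/r}$ up to logarithms, and use them for learning. The exponent $1/r$ is necessary for covers. Theorem 1 tests against the set at exponent $1/(2r)$, in Hellinger distance, without covering it.

### B.3 Distribution Testing

Daskalakis et al. (2018) test identity in Hellinger distance with $O(\sqrt{|\mathcal X|}/\varepsilon^2)$ samples. Their bound is the case $V=\mathbb R^{\mathcal X}$ of Corollary 1, and their device of adding mass of order $\varepsilon^2$ to the null motivates (3). Kania et al. (2026) obtain a square-root cost in the number of given predictions in the Gaussian sequence model.

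Our determinant optimization follows Kiefer & Wolfowitz (1960) and Lewis (1978). Lemma 3 uses a barycentric spanner (Awerbuch & Kleinberg, 2008). Analyzing a two-sample statistic as a polynomial in random signs follows Fromont et al. (2013). The lower bounds combine the family of Paninski (2008) and the $\chi^2$ method (Ingster & Suslina, 2003) with shifts of the sample spaces of Alon et al. (1986).

## C Discussions and Future Directions

For unbounded likelihood ratios and $4\le\ell\ll\ln q$, a gap of at most $O(\ln q)$ remains in (4). The logarithm in the upper bound comes from Lemma 3. Our results are worst-case and information-theoretic: we do not claim that the algorithms are computationally efficient, and Corollary 2 does not give the optimal corpus size. Finally, the model allows dependence through a shared hidden source but no other dependence between sentences. Finding the corresponding trade-off for Markov sources remains open.
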